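\documentclass[12pt,onecolumn,draftcls,journal,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\nbrs}{\mathcal{N}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\dom}{\mathop{\bf dom}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pmax}{\phi_{\max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Asynchronous Dual Proximal Gradient on I.I.D.\ Data: Size-Free Rates and\\ $\log^2 n$ Time for All Running Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
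\maketitle

\begin{abstract}
In this paper we study networks in which each of $n$ agents holds a strongly convex, possibly non-smooth cost and a convex constraint or regularizer, drawn independently across agents from a common law. We analyze the node-triggered dual proximal gradient method of Notarnicola and Notarstefano, whose standard guarantees deteriorate polynomially with $n$. We first show, under an integrability condition and with no constraint qualification, that the mean-square error of the last iterate, averaged over the nodes, vanishes as the time $t$ and $n$ grow at arbitrary relative speeds. It is $O(t^{-1/2}+1/n)$ when square-integrable multipliers exist. Our main result concerns the worst node. For bounded domains and data and any fixed accuracy, the running averages of \emph{all} nodes are accurate after time $O(\log^2 n)$, with probability tending to one. The orders $t^{-1/2}$ and $\log^2 n$ are both attained on cycles. For bounded data we also obtain a strong law of large numbers on infinite graphs of bounded degree and subexponential growth. For the original update the bounds depend on the graph only through its maximum degree. If the local multiplier is given its own step-size, they hold uniformly over all connected graphs.
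\end{abstract}

\section{Introduction}

In many estimation and learning problems over networks, the costs and constraints of the agents come from independent observations of one phenomenon. A moderately large neighborhood then contains enough information to approximate the global solution. It is natural to ask whether a generic peer-to-peer algorithm exploits this fact on its own, or whether it must wait for information to cross the whole network. The question is most pressing for algorithms that use no global parameter, since they can be deployed unchanged on networks of any size.

In \cite{NN} Notarnicola and Notarstefano introduce such an algorithm. It is a dual proximal gradient method for non-smooth costs and private constraints, driven by local timers, and its step-sizes do not involve the number $n$ of nodes. Its convergence is derived from the theory of randomized coordinate descent \cite{RT}. That theory \cite{Nesterov,LX} bounds the total squared error at time $t$ by $O(1/t)$, with a constant containing the squared norm of an optimal dual vector. On a cycle with independent data this squared norm is of order $n^2$. The resulting time to accuracy $\varepsilon$ is of order $n/\varepsilon^2$ for a typical node and $n^2/\varepsilon^2$ for the worst one.

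In \cite{Scaman} worst-case optimal synchronous methods are given for smooth costs. Accelerated or delay-tolerant asynchronous methods are developed in \cite{Cont,Speedup,DADAO}. All these rates depend on a spectral gap. In \cite{Pang} a related dual method is shown to converge on a fixed network without a constraint qualification. Programs with randomly drawn constraints are studied in \cite{CC} and are solved by constraints consensus in \cite{Carlone}. In \cite{Vogels} decentralized stochastic gradient descent on smooth costs is analyzed through an effective number of neighbors in place of the spectral gap.

The closest results concern linear averaging. In \cite{BBG} gossip with independent initial values is shown to converge at a rate set by the spectral dimension. In \cite{GV} the averaging process is shown to converge in mean square on infinite graphs. In \cite{EPP} Elboim, Peres and Peretz prove that edge averaging with bounded i.i.d.\ values reaches approximate consensus in time $O(\log^2 n)$ on every connected graph, and that this order is sharp. They also obtain almost sure convergence on infinite graphs. These works use the fact that each state is a linear combination of the initial values. No such representation is available for constrained, non-smooth, vector-valued problems.

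We make three contributions. First, we bound the node-averaged error of the last iterate in terms of a return probability of a random walk on the graph (Theorem~\ref{thm:last}). No constraint qualification is needed. If square-integrable multipliers exist, the bound is $O(t^{-1/2}+1/n)$.

Second, and mainly, we prove a high-probability bound at each single node for bounded domains and data (Theorem~\ref{thm:node}). It implies that, for fixed $\varepsilon$ and large $n$, the running averages of all nodes are within $\varepsilon$ of the solution after time $O(\log^2 n)$. If bounded multipliers exist, the time is $O(\varepsilon^{-4}\log^2 n)$, which is sharp for this algorithm in both $n$ and $\varepsilon$ (Theorem~\ref{thm:lower}).

Third, for bounded data on infinite graphs of bounded degree and subexponential growth, we show that every running average converges almost surely to the minimizer of the expected cost (Theorem~\ref{thm:lln}). This includes problems with infinitely many constraints and no multipliers.

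The proof splits the duality gap into nonnegative local terms and shows that they obey a heat-type inequality. A short initial phase makes these terms small on average under any slowly varying weight. The heat inequality then transfers this smallness to a prescribed node. We combine the Lyapunov function of \cite{Nesterov,LX} with two ideas from other areas: testing against a backward heat equation, as for reaction-diffusion systems \cite{Pierre}, and controlling the gradient of a heat kernel by its entropy, as in \cite{BDKY}.

In summary, the time scale found in \cite{EPP} for averaging persists for constrained convex optimization. Our statements do not contain those of \cite{EPP}, since our bounds at a single node concern running averages and our infinite graphs satisfy a growth condition.

Section~\ref{sec:setup} describes the problem and Section~\ref{sec:dual} its dual. The algorithm is recalled in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:examples} discusses two scenarios.

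\paragraph*{Notation}
We write $\varphi^*$ for the conjugate of $\varphi$, $I_X$ for the indicator function of $X$, and $\prox_{\beta\varphi}(v):=\argmin_x\{\varphi(x)+\|x-v\|^2/(2\beta)\}$. Matrices indexed by nodes act blockwise on stacked vectors, and $\mathbf e_o$ is the unit vector of node $o$. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

\section{Problem set-up and random data}
\label{sec:setup}

Let $\GG$ be a connected undirected graph on $n\ge2$ nodes, and let $\nbrs_i$ be the set of neighbors of node $i$. The agents address the problem
\begin{equation}\label{eq:problem}
\min_{x\in\real^d}\ \sum_{i=1}^n\big(f_i(x)+g_i(x)\big),\qquad f_i=f(\cdot,\xi_i),\quad g_i=g(\cdot,\xi_i).
\end{equation}
Here $f$ and $g$ are normal integrands with values in $\real\cup\{+\infty\}$. They are closed, proper and convex in $x$, and $f(\cdot,\xi)$ is $\sigma$-strongly convex. We often omit the argument $\xi$.

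\begin{assumption}[Random data]\label{ass:data}
The $\xi_i$ are independent copies of a random element $\xi$. The variables $\inf f$ and $\inf g$ are integrable, and $P(x):=\E[f(x)+g(x)]$ is finite for some $x$.
\end{assumption}

The function $P$ is strongly convex and, by Fatou's lemma, closed. It therefore has a unique minimizer $x^\star$. Almost surely $x^\star$ is feasible for \eqref{eq:problem}, whose minimizer we denote by $x^{(n)}$. Define
\[
\eta(\xi):=f(x^\star)-\inf f+g(x^\star)-\inf g,\qquad \bar\eta:=\E\,\eta<\infty .
\]
The results on individual nodes need a further hypothesis.

\begin{assumption}[Bounded data]\label{ass:bounded}
There is $B>0$ such that, almost surely, $\eta\le\sigma B^2$ and $\|x-x^\star\|\le B$ for all $x\in\dom f$.
\end{assumption}

The algorithm below commutes with translations of $x$, with adding constants to the costs, and with changes of units (the step-sizes scale with $\sigma$). We thus normalize
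\begin{equation}\label{eq:norm}
\sigma=1,\qquad x^\star=0,\qquad f(0)=g(0)=0,
\end{equation}
and take $B=1$ whenever Assumption~\ref{ass:bounded} is in force. We keep the symbol $x^\star$ in the statements of the theorems.

\section{Dual problem and approximate multipliers}
\label{sec:dual}

As in \cite{NN}, node $i$ owns a block $y_i$ consisting of vectors $\lambda_i^j$, $j\in\nbrs_i$, and $\mu_i$, all in $\real^d$. Set
\begin{equation}\label{eq:x}
u_i:=-\sum_{j\in\nbrs_i}(\lambda_i^j-\lambda_j^i)-\mu_i,\qquad
x_i:=\nabla f_i^*(u_i)=\argmin_x\{f_i(x)-u_i^\top x\}.
\end{equation}
The dual problem is the minimization of
\[
\Gamma(y):=\sum_{i=1}^n D_i,\qquad D_i:=f_i^*(u_i)+g_i^*(\mu_i).
\]
By strong convexity, $\nabla f_i^*$ is $1$-Lipschitz and
\begin{equation}\label{eq:FY}
f_i^*(u)\ge u^\top x-f_i(x)+\tfrac12\|\nabla f_i^*(u)-x\|^2\qquad\text{for all }u,x.
\end{equation}
Taking $x=0$, and noting that $g_i^*\ge0$ by \eqref{eq:norm}, we get
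\begin{equation}\label{eq:Dw}
D_i\ge w_i:=\tfrac12\|x_i\|^2 .
\end{equation}
Next, sum \eqref{eq:FY} and Fenchel's inequality for $g_i$ at $x=x^{(n)}$. Since $\sum_i(u_i+\mu_i)=0$ and $\sum_i(f_i+g_i)(x^{(n)})\le-\frac n2\|x^{(n)}\|^2$, we obtain
\begin{equation}\label{eq:network}
\Gamma(y)\ge\frac n2\|x^{(n)}\|^2+\frac12\sum_i\|x_i-x^{(n)}\|^2 .
\end{equation}

The minimization of $P$ need not have multipliers, so we work with approximate ones.

\begin{definition}
A \emph{multiplier pair} consists of square-integrable functions $a(\xi),b(\xi)\in\real^d$ with $\E(a+b)=0$ whose gap $\gamma(\xi):=f^*(a)+g^*(b)\ge0$ has finite mean $\bar\gamma$. The pair is \emph{exact} if $\bar\gamma=0$, that is, if $a\in\partial f(x^\star)$ and $b\in\partial g(x^\star)$ almost surely. For $S\ge1$, it is \emph{$S$-bounded} if $\|a\|+\|b\|\le S$ and $\gamma\le S^2$ almost surely. For $\kappa>0$ we set
\[
\omega(\kappa):=\inf_{(a,b)}\big\{\bar\gamma+\kappa\,\E(\|a\|^2+\|b\|^2)\big\}.
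\]
\end{definition}

If an exact pair exists, then $\omega(\kappa)=O(\kappa)$. The general case is covered by the next lemma.

\begin{lemma}\label{lem:pairs}
Under Assumption~\ref{ass:data} there are multiplier pairs with arbitrarily small $\bar\gamma$. Hence $\omega(\kappa)\to0$ as $\kappa\to0$. If Assumption~\ref{ass:bounded} also holds, each of these pairs can be taken $S$-bounded for some $S$.
\end{lemma}

\begin{proof}
For $0<\delta\le1$ let $f^\delta(x):=\min_v\{f(v)+\|v-x\|^2/(2\delta)\}$, and define $g^\delta$ in the same way. Both envelopes lie between $-\eta$ and $\|x\|^2/(2\delta)$ and have $1/\delta$-Lipschitz gradients. Consequently
\begin{equation}\label{eq:env}
\tfrac\delta2\max\{\|\nabla f^\delta(x)\|^2,\|\nabla g^\delta(x)\|^2\}\le\eta+\|x\|^2/(2\delta),
\end{equation}
and $P_\delta:=\E(f^\delta+g^\delta)$ can be differentiated under the expectation.

From $-\eta\le f(x/2)\le f(x)/2-\|x\|^2/8$ we get $f(x)\ge\|x\|^2/4-2\eta$, and thus $P_\delta(x)\ge\|x\|^2/6-3\bar\eta$. Since $P_\delta(0)\le0$, the functions $P_\delta$ have minimizers $x_\delta$ in a fixed ball. Let $\tilde x$ be a limit point as $\delta\downarrow0$. The envelopes increase as $\delta$ decreases, so $\lim_{\delta\downarrow0} P_\delta(x_\delta)\ge P_{\delta'}(\tilde x)$ for each $\delta'$. By monotone convergence $P_{\delta'}(\tilde x)\uparrow P(\tilde x)\ge0$. Hence $P_\delta(x_\delta)\to0$.

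Take $a=\nabla f^\delta(x_\delta)$ and $b=\nabla g^\delta(x_\delta)$. Then $\E(a+b)=0$. Since $f^*\le(f^\delta)^*$ and $g^*\le(g^\delta)^*$,
\[
\gamma\le(a+b)^\top x_\delta-f^\delta(x_\delta)-g^\delta(x_\delta),
\]
so that $\bar\gamma\le-P_\delta(x_\delta)\to0$. Square integrability follows from \eqref{eq:env}. If $\eta\le1$, then \eqref{eq:env} and the last display show that $a$, $b$ and $\gamma$ are bounded.
\end{proof}

\section{Asynchronous dual proximal algorithm}
\label{sec:alg}

Algorithm~\ref{alg} is the node-based method of \cite{NN}, started from zero, with the step-size for $\mu_i$ displayed separately. As in \cite{NN}, computations and transmissions take no time.

\begin{algorithm}
\caption{Asynchronous dual proximal gradient at node $i$}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Initialization}: set $y_i=0$, compute $x_i$ by \eqref{eq:x} and send it to $\nbrs_i$
\State \textbf{Idle}: when a new $\lambda_j^i$ arrives, recompute $x_i$ and send it to $\nbrs_i$
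\State \textbf{Awake}: when the timer rings, set
\[
\lambda_i^{j+}=\lambda_i^j+\alpha_i(x_i-x_j),\quad j\in\nbrs_i,\qquad
\mu_i^+=\prox_{\beta_ig_i^*}(\mu_i+\beta_ix_i),
\]
\State \quad then recompute $x_i$ and send $\lambda_i^{j+}$ and $x_i$ to each $j\in\nbrs_i$
\end{algorithmic}
\end{algorithm}

The next assumption holds in the rest of the paper.

\begin{assumption}[Timers and step-sizes]
The timers are independent Poisson processes of rate one, independent of the data. For some $\beta>0$,
\[
\alpha_i=\frac1{4|\nbrs_i|},\qquad \beta\le\beta_i\le\frac14 .
\]
\end{assumption}

\begin{remark}
The update of \cite{NN} is the case $\beta_i=\alpha_i$. There one can take $\beta=1/(4\Delta)$, where $\Delta$ is the maximum degree. The choice $\beta_i=1/4$ is equally local and removes all dependence on the degrees.
\end{remark}

The variable $t$ denotes physical time, so that each node wakes up $t$ times on average in $[0,t]$. The running average
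\[
\bar x_i(T):=\frac1T\int_0^Tx_i(t)\,dt
\]
can be maintained with the local timer and does not affect the iteration.

\section{Analysis of the distributed algorithm}
\label{sec:analysis}

Let $L$ be the Laplacian of $\GG$ with edge weights $\alpha_i+\alpha_j$, so that
\begin{equation}\label{eq:L}
v^\top Lv'=\sum_i\alpha_i\sum_{j\in\nbrs_i}(v_i-v_j)^\top(v'_i-v'_j).
\end{equation}
The matrices $R_t:=(I+tL)^{-1}$ and $e^{-tL}$ are symmetric and stochastic. On block $i$ we use the norm
\[
\|y_i\|_i^2:=\frac1{\alpha_i}\sum_{j\in\nbrs_i}\|\lambda_i^j\|^2+\frac1{\beta_i}\|\mu_i\|^2
\]
and its inner product $\langle\cdot,\cdot\rangle_i$. Unless specified, sums over $j$ range over $\nbrs_i$.

\subsection{Effect of one activation}

Fix a state $y$ with $\Gamma(y)<\infty$. A superscript $+$ denotes the state that results if node $i$ wakes up. Define
\begin{gather*}
m_i:=\mu_i^+-\mu_i,\qquad r_i:=g_i^*(\mu_i)-g_i^*(\mu_i^+)+x_i^\top m_i,\\
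Q_i:=r_i+\alpha_i\sum_j\|x_i-x_j\|^2 .
\end{gather*}
The proximal step means that
\begin{equation}\label{eq:sub}
x_i-m_i/\beta_i\in\partial g_i^*(\mu_i^+).
\end{equation}
Testing this subgradient at $\mu_i$ gives
\begin{equation}\label{eq:r}
r_i\ge\|m_i\|^2/\beta_i,\qquad\text{hence}\qquad \|y_i^+-y_i\|_i^2\le Q_i .
\end{equation}

The next lemma is the basis of the analysis. It says that, up to dissipation, the gaps $D_i$ flow from nodes with large error $w_i$ to nodes with small error.

\begin{lemma}[Local heat inequality]\label{lem:heat}
Let $H>0$, $h\in[0,H]^n$ and $A_i(h):=\alpha_i\sum_j(h_i-h_j)(w_j-w_i)$. If $h$ is constant, or if Assumption~\ref{ass:bounded} holds, then $|A_i(h)|\le H/8$ and
\[
\sum_{k=1}^nh_k(D_k^+-D_k)\le A_i(h)-\frac{A_i(h)^2}{2H}-\frac{h_iQ_i}8 .
\]
Moreover, $\sum_iA_i(h)=-w^\top Lh$.
\end{lemma}

\begin{proof}
Put $p_j=\alpha_i(x_i-x_j)$. For $j\in\nbrs_i$ we have $u_j^+=u_j+p_j$. The smoothness of $f_j^*$ and the identity $x_j^\top(x_i-x_j)=w_i-w_j-\frac12\|x_i-x_j\|^2$ give
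\[
D_j^+-D_j\le\alpha_i(w_i-w_j)-\tfrac{\alpha_i}4\|x_i-x_j\|^2 .
\]
At node $i$ we have $u_i^+=u_i-\sum_jp_j-m_i$. By \eqref{eq:r} and the choice of step-sizes,
\[
\tfrac12\|u_i^+-u_i\|^2\le\Big\|\sum_jp_j\Big\|^2+\|m_i\|^2\le\tfrac{\alpha_i}4\sum_j\|x_i-x_j\|^2+\tfrac{r_i}4 .
\]
Smoothness and the definition of $r_i$ then give
\[
D_i^+-D_i\le\alpha_i\sum_j(w_j-w_i)-\tfrac{\alpha_i}4\sum_j\|x_i-x_j\|^2-\tfrac34r_i .
\]
The other gaps do not change. The weighted increment is therefore at most $A_i(h)-Y-\frac34h_ir_i$, where $Y:=\frac{\alpha_i}4\sum_j(h_i+h_j)\|x_i-x_j\|^2$. Since $Y/2+\frac34h_ir_i\ge h_iQ_i/8$, it remains to show $A_i(h)^2\le HY$.

If $h$ is constant, then $A_i(h)=0$. Under Assumption~\ref{ass:bounded} we have $|w_i-w_j|\le\min\{\frac12,\|x_i-x_j\|\}$. Also $\alpha_i\sum_j|h_i-h_j|\le H/4$. Hence $|A_i(h)|\le H/8$ and, by Cauchy--Schwarz,
\[
A_i(h)^2\le\frac H4\,\alpha_i\sum_j|h_i-h_j|\,\|x_i-x_j\|^2\le HY .
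\]
The last claim is \eqref{eq:L}.
\end{proof}

We also need the distance to a comparison point $y'$ with $\Gamma(y')<\infty$. Quantities evaluated at $y'$ carry a prime. Let $J_i:=\langle y_i^+-y_i,y_i-y_i'\rangle_i$ and
\[
K_i:=\sum_j(x_i-x_j)^\top(\lambda_i^j-\lambda_i^{\prime j})+x_i^\top(\mu_i-\mu_i')+g_i^*(\mu_i')-g_i^*(\mu_i).
\]

\begin{lemma}\label{lem:dist}
We have $J_i\le K_i+r_i$ and
\begin{equation}\label{eq:fejer}
\tfrac12\|y_i^+-y_i'\|_i^2-\tfrac12\|y_i-y_i'\|_i^2\le J_i+\tfrac12Q_i .
\end{equation}
For every nonnegative $\phi\in\real^n$,
\begin{equation}\label{eq:sumK}
\sum_i\phi_iK_i\le\sum_i\phi_i(D_i'-D_i)+\sum_i\sum_j|\phi_i-\phi_j|\,\|\lambda_i^j-\lambda_i^{\prime j}\|\,\|x_j\| .
\end{equation}
\end{lemma}

\begin{proof}
Testing \eqref{eq:sub} at $\mu_i'$ yields
\[
\frac{m_i^\top(\mu_i-\mu_i')}{\beta_i}\le\frac{m_i^\top(\mu_i^+-\mu_i')}{\beta_i}\le g_i^*(\mu_i')-g_i^*(\mu_i)+x_i^\top(\mu_i-\mu_i')+r_i ,
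\]
which is the first claim. Expanding the square and using \eqref{eq:r} gives \eqref{eq:fejer}. Finally, by \eqref{eq:x},
\begin{align*}
\sum_i\phi_iK_i={}&\sum_i\phi_i\big[x_i^\top(u_i'-u_i)+g_i^*(\mu_i')-g_i^*(\mu_i)\big]\\
&+\sum_i\sum_j(\phi_j-\phi_i)\,x_j^\top(\lambda_i^j-\lambda_i^{\prime j}),
\end{align*}
and convexity of $f_i^*$ gives \eqref{eq:sumK}.
\end{proof}

We do not take $y'$ to be a dual solution. Instead we balance the multipliers only over the distance that a random walk covers in time $\tau$. Given a multiplier pair and $\tau>0$, let $a_i,b_i,\gamma_i$ be the values at $\xi_i$, and set
\begin{equation}\label{eq:comp}
s_i:=a_i+b_i,\qquad v:=R_\tau s,\qquad \lambda_i^{\prime j}:=-\tau\alpha_i(v_i-v_j),\qquad \mu_i':=b_i .
\end{equation}

\begin{lemma}\label{lem:comp}
Let $q_i(s):=\|v_i\|^2+\tau\alpha_i\sum_j\|v_i-v_j\|^2$. Then $\sum_iq_i(s)=s^\top R_\tau s$ and
\[
D_i'+\frac{\|y_i'\|_i^2}\tau\le2\gamma_i+q_i(s)+\frac{\|b_i\|^2}{\beta\tau}.
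\]
\end{lemma}

\begin{proof}
The identity follows from \eqref{eq:L} and $v+\tau Lv=s$. Moreover $u_i'=\tau(Lv)_i-b_i=a_i-v_i$. By smoothness and \eqref{eq:FY} at $x=0$,
\[
f_i^*(a_i-v_i)\le f_i^*(a_i)+\tfrac12\|\nabla f_i^*(a_i)\|^2+\|v_i\|^2\le2f_i^*(a_i)+\|v_i\|^2 .
\]
Adding $g_i^*(b_i)$ and $\|y_i'\|_i^2/\tau$ completes the proof.
\end{proof}

\subsection{Estimates valid on every graph}

For a probability vector $\phi$, let
\[
\pmax:=\max_i\phi_i,\qquad \theta_i(\phi):=\alpha_i\sum_j|\phi_i-\phi_j|,\qquad \Theta(\phi):=\sum_i\theta_i(\phi).
\]
The next lemma adapts known random walk arguments, see \cite{LOG,BDKY}, to the weights of the algorithm.

\begin{lemma}\label{lem:graph}
For every node $o$ and $t>0$, $R_t(o,o)\le\max\{2/n,12/\sqrt t\}$. If $T\ge\log n$, then $\phi:=\frac1T\int_0^Te^{-tL}\mathbf e_o\,dt$ satisfies
\[
\pmax\le\frac2n+\frac{24}{\sqrt T},\qquad \Theta(\phi)\le\sqrt{\frac{\log n}T}.
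\]
\end{lemma}

\begin{proof}
\textbf{Return probability:}
The probability vector $\pi=R_t\mathbf e_o$ satisfies $t\,\pi^\top L\pi\le\pi_o$. The set $X=\{i:\pi_i>\pi_o/2\}$ has at most $2/\pi_o$ elements. If it contains all nodes, then $\pi_o\le2/n$.

Otherwise, take a shortest path $o=i_0,\dots,i_k$ from $o$ to the complement of $X$. The nodes $i_0,\dots,i_{k-2}$ have all their neighbors in $X$, and no node is adjacent to more than three of them. Their degrees thus sum to at most $3|X|$, and the inverse weights of the first $k-1$ edges sum to at most $12|X|$.

At least a fraction $1/|X|$ of the neighbors of $i_{k-1}$ lie outside $X$. The edges to these neighbors have total weight at least $1/(4|X|)$, and along each of them $\pi$ drops by at least $\pi_{i_{k-1}}-\pi_o/2$. By Cauchy--Schwarz,
\[
(\pi_o/2)^2\le16|X|\,\pi^\top L\pi\le32/t ,
\]
so $\pi_o\le12/\sqrt t$. Since $0\preceq e^{-tL}\preceq R_t$, every entry of $e^{-tL}$ is at most $2/n+12/\sqrt t$. Integration gives the bound on $\pmax$.

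\textbf{Gradient:}
Let $p(t)=e^{-tL}\mathbf e_o$ and $G(t)=\sum_i\alpha_i\sum_j(\sqrt{p_i}-\sqrt{p_j})^2$. The entropy of $p(t)$ lies in $[0,\log n]$ and has derivative
\[
\sum_i\alpha_i\sum_j(p_i-p_j)(\log p_i-\log p_j)\ge4G(t).
\]
Hence the mean $\bar G$ of $G$ on $[0,T]$ is at most $\log n/(4T)$. We have $|p_i-p_j|\le2\sqrt{p_i}\,|\sqrt{p_i}-\sqrt{p_j}|+(\sqrt{p_i}-\sqrt{p_j})^2$ and $\sum_i\alpha_i|\nbrs_i|p_i=1/4$. Cauchy--Schwarz gives $\Theta(p(t))\le\sqrt{G(t)}+G(t)$. By Jensen's inequality, $\Theta(\phi)\le\sqrt{\bar G}+\bar G\le\sqrt{\log n/T}$.
\end{proof}

\subsection{Analysis of the last iterate}

\begin{theorem}\label{thm:last}
Let Assumption~\ref{ass:data} hold. For $t>0$ define
\[
\kappa_t:=\frac{\tr R_t}n+\frac1{\beta t}\ \le\ \frac{12}{\sqrt t}+\frac2n+\frac1{\beta t}.
\]
Then, on every connected graph,
\[
\frac1{2n}\sum_{i=1}^n\E\|x_i(t)-x^\star\|^2\le2\,\omega(\kappa_t)+\frac{12\,\bar\eta}t .
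\]
The same bound holds for $\frac1{2n}\sum_i\E\|x_i(t)-x^{(n)}\|^2$, for $\frac12\E\|x^{(n)}-x^\star\|^2$, and for $\frac1n\E[\Gamma(y(t))-\inf\Gamma]$.
\end{theorem}

\begin{proof}
The estimate of $\kappa_t$ is Lemma~\ref{lem:graph}. By \eqref{eq:Dw}, \eqref{eq:network} and $\Gamma\ge0$, it suffices to bound $\E\,\Gamma(y(t))/n$.

Condition on the data, fix $\tau>0$, and take $y'$ from \eqref{eq:comp}. Consider
\[
V(t):=(t+12)\,\Gamma(y(t))+\tfrac12\sum_i\|y_i(t)-y_i'\|_i^2 .
\]
By Lemma~\ref{lem:heat} with $h\equiv1$ and Lemma~\ref{lem:dist}, an activation of $i$ changes $V$ by at most $-\frac{12}8Q_i+K_i+\frac32Q_i=K_i$. By \eqref{eq:sumK} with $\phi\equiv1$, the drift of $V$ is at most $\Gamma(y)+\sum_iK_i\le\Gamma(y')$. As $V\ge0$, Dynkin's formula and Fatou's lemma give $\E[V(\tau)\mid\text{data}]\le V(0)+\tau\Gamma(y')$. By Lemma~\ref{lem:comp},
\[
\E[\Gamma(y(\tau))\mid\text{data}]\le\frac{12\,\Gamma(0)}\tau+2\sum_i\gamma_i+s^\top R_\tau s+\frac1{\beta\tau}\sum_i\|b_i\|^2 .
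\]
Now $\E\,\Gamma(0)=n\bar\eta$. Since the $s_i$ are independent and centered, $\E\,s^\top R_\tau s=\tr R_\tau\cdot\E\|a+b\|^2$. Take expectations, divide by $n$ and minimize over multiplier pairs.
\end{proof}

\subsection{Analysis at a single node}

Theorem~\ref{thm:last} allows a small fraction of the nodes to remain far from $x^\star$ for a long time. We now exclude this. We use two standard concentration tools. The symbol $\sum_{(i,t)}$ denotes a sum over the activations (node $i$, time $t$) in the interval under consideration, with state-dependent quantities evaluated at $y(t-)$.

\begin{lemma}\label{lem:mart}
Let $\Lambda,z>0$, and let $W_i(t)\ge-\Lambda/2$ be predictable and locally bounded. On any fixed bounded interval, with probability at least $1-e^{-z}$,
\[
\sum_{(i,t)}\Big(W_i(t)-\frac{W_i(t)^2}\Lambda\Big)\le\int\sum_iW_i(t)\,dt+\Lambda z .
\]
\end{lemma}

\begin{proof}
The process $\prod_{(i,t)}(1+W_i/\Lambda)\exp(-\int\sum_iW_i/\Lambda\,dt)$ is a nonnegative local martingale started at one, so its mean is at most one. Apply Markov's inequality and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.
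\end{proof}

\begin{lemma}[{\cite[Theorem~6.7]{BLM}}]\label{lem:blm}
Let $F$ be a function of independent random elements, and let $F_i$ be its infimum over the $i$-th argument. If $\sum_i(F-F_i)^2\le\varsigma$ almost surely, then $F\le\E F+\sqrt{2\varsigma z}$ with probability at least $1-e^{-z}$.
\end{lemma}

The first step transfers a weighted average of the gaps to one node.

\begin{lemma}[Propagation]\label{lem:prop}
Let Assumptions~\ref{ass:data} and \ref{ass:bounded} hold. Fix a node $o$ and $\tau,T,z>0$, and let $\phi=\frac1T\int_0^Te^{-tL}\mathbf e_o\,dt$. With probability at least $1-e^{-z}$,
\[
\frac1T\int_\tau^{\tau+T}w_o(t)\,dt\le\sum_i\phi_iD_i(\tau)+2\pmax z .
\]
\end{lemma}

\begin{proof}
For $t\in[\tau,\tau+T]$ let $p(t)=e^{-(\tau+T-t)L}\mathbf e_o$ and $h(t)=\int_t^{\tau+T}p(t')\,dt'$. Then
\[
h(\tau)=T\phi,\qquad h(\tau+T)=0,\qquad \dot h=-p,\qquad Lh=\mathbf e_o-p,
\]
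and $0\le h_i\le H:=T\pmax$. Between activations, $h^\top D$ has derivative $-p^\top D\le-p^\top w$, by \eqref{eq:Dw}.

By Lemma~\ref{lem:heat} and Lemma~\ref{lem:mart} with $W_i=A_i(h)$ and $\Lambda=2H$, the jumps of $h^\top D$ add up to at most $\int(p^\top w-w_o)\,dt+2Hz$, with the stated probability. The terms $p^\top w$ cancel, leaving
\[
0\le T\phi^\top D(\tau)-\int_\tau^{\tau+T}w_o\,dt+2Hz .\qedhere
\]
\end{proof}

The second step is a weighted, high-probability version of Theorem~\ref{thm:last}.

\begin{lemma}[Local relaxation]\label{lem:relax}
Let Assumptions~\ref{ass:data} and \ref{ass:bounded} hold, and fix an $S$-bounded multiplier pair. Let $\phi$ be a deterministic probability vector, $\tau\ge4$ and $z>0$. With probability at least $1-5e^{-z}$,
\[
\sum_i\phi_iD_i(\tau)\le C\bar\gamma+CS^2\Big(\frac1{\sqrt\tau}+\frac1n+\frac1{\beta\tau}+\tau\Theta(\phi)+\pmax z\Big).
\]
\end{lemma}

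\begin{proof}
Take $y'$ from \eqref{eq:comp}, and write $\theta_i$ and $\Theta$ for $\theta_i(\phi)$ and $\Theta(\phi)$. We work on $[0,\tau]$. Each of the five estimates \eqref{eq:ev1}, \eqref{eq:ev2}, \eqref{eq:ev3}, \eqref{eq:ev4} and \eqref{eq:ev5} below fails with probability at most $e^{-z}$. All other estimates hold almost surely.

\textbf{Pathwise bounds:}
Let $\nu_i(t)$ count the activations of $i$ in $[0,t]$. By \eqref{eq:r}, $x_i^\top m_i\le\sqrt{r_i}/2\le r_i/2+1/8$. Summing the definition of $r_i$ over the activations of $i$, and using $g_i^*(0)\le1$, gives $g_i^*(\mu_i)+\frac12\sum r_i\le1+\nu_i/8$. Also $\alpha_i\sum_j\|x_i-x_j\|^2\le1$. Therefore
\begin{equation}\label{eq:sumQ}
\text{the values of $Q_i$ at the first $\nu$ activations of $i$ sum to at most }2(\nu+1).
\end{equation}
With \eqref{eq:r} and Cauchy--Schwarz, we obtain at all times
\[
\|y_i\|_i^2\le2(\nu_i+1)^2,\qquad \|\mu_i\|\le\nu_i+1,\qquad g_i^*(\mu_i)\le\nu_i+1 .
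\]
Each activation moves $\lambda_i^j$ by at most $2\alpha_i$, and $\|v_i\|\le S$ because $R_\tau$ is stochastic. Hence
\begin{equation}\label{eq:apriori}
\|\lambda_i^j-\lambda_i^{\prime j}\|\le2\alpha_i(\nu_i+\tau S),\qquad K_i\ge-3\nu_i-4\tau S .
\end{equation}

Define $Z_i:=\big(\sup_{t\ge0}(\nu_i(t)-2t)-\sqrt\tau\big)_+$, so that $\nu_i(t)\le2t+\sqrt\tau+Z_i$. From \eqref{eq:sumK} and \eqref{eq:apriori},
\begin{equation}\label{eq:drift}
\sum_i\phi_iK_i\le\phi^\top(D'-D)+8\tau S\Theta+2\sum_i\theta_iZ_i .
\end{equation}

\textbf{Truncation:}
Let $\chi_i(t)=1$ if $\nu_i(t-)<3\tau$, and $\chi_i(t)=0$ otherwise. Put
\[
M:=13\tau S,\qquad U_i:=\chi_i\max\{J_i-r_i,-M\}.
\]
If $\chi_i=1$, then $K_i\ge-M$ by \eqref{eq:apriori}, so $U_i\le K_i$ by Lemma~\ref{lem:dist}. If $\chi_i=0$, then $3\tau\le\nu_i\le\frac52\tau+Z_i$, so that $\tau\le2Z_i$ and $\nu_i\le6Z_i$. Using \eqref{eq:apriori} again, in both cases
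\begin{equation}\label{eq:UK}
U_i\le K_i+26SZ_i .
\end{equation}

Consider an activation $(i,t)$ with $\chi_i=1$. Then $\nu_i(t)=\nu_i(t-)+1\le M/3$. We have $|U_i|\le|J_i|+\min\{r_i,M\}$ and $J_i^2\le Q_i\|y_i-y_i'\|_i^2$. Therefore
\begin{equation}\label{eq:U2}
U_i^2\le Q_i\big(8\nu_i(t)^2+4\|y_i'\|_i^2+2M\big)\le Q_i\big(5M\nu_i(t)+4\|y_i'\|_i^2\big).
\end{equation}

\textbf{Lyapunov function:}
Let $\tilde y_i$ be the process $y_i$ frozen after its last activation with $\chi_i=1$. Set $\ell(t):=t+13\sqrt\tau$ and
\[
V(t):=\ell(t)\,\phi^\top D(t)+\tfrac12\sum_i\phi_i\|\tilde y_i(t)-y_i'\|_i^2 .
\]
Between activations, $\dot V=\phi^\top D$. Write $A_i=A_i(\phi)$. By Lemma~\ref{lem:heat} and \eqref{eq:fejer}, the jump of $V$ at $(i,t)$ is at most
\begin{equation}\label{eq:jump}
\ell(t)\Big(A_i-\frac{A_i^2}{2\pmax}\Big)+\phi_iU_i+\phi_i\chi_iQ_i\Big(\frac32-\frac{\ell(t)}8\Big).
\end{equation}

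Apply Lemma~\ref{lem:mart} with $W_i=\ell(t)A_i$ and $\Lambda=2\pmax\ell(\tau)$. Since $\sum_i|A_i|\le\Theta/2$,
\begin{equation}\label{eq:ev1}
\sum_{(i,t)}\ell(t)\Big(A_i-\frac{A_i^2}{2\pmax}\Big)\le\ell(\tau)\Big(\frac{\tau\Theta}2+2\pmax z\Big).
\end{equation}
Apply it again with $W_i=\phi_iU_i$ and $\Lambda=80M\pmax$. By \eqref{eq:U2},
\begin{align}\label{eq:ev2}
\sum_{(i,t)}\phi_iU_i\le{}&\int_0^\tau\sum_i\phi_iU_i\,dt+80M\pmax z\notag\\
&+\sum_{(i,t)}\phi_i\chi_iQ_i\Big(\frac{2t+\sqrt\tau+Z_i}{16}+\frac{\|y_i'\|_i^2}{20M}\Big).
\end{align}
We have $\ell(t)/8\ge3/2+(2t+\sqrt\tau)/16$. By \eqref{eq:sumQ}, the values $\chi_iQ_i$ at node $i$ sum to at most $10\tau$. Thus the terms containing $Q_i$ in \eqref{eq:jump} and \eqref{eq:ev2} add up to at most $\sum_i\phi_i(\tau Z_i+\frac12\|y_i'\|_i^2)$.

Bound the integral in \eqref{eq:ev2} by \eqref{eq:UK} and \eqref{eq:drift}. The resulting term $-\int\phi^\top D\,dt$ cancels the growth of $V$ between activations. Finally, use $V(0)\le13\sqrt\tau+\frac12\sum_i\phi_i\|y_i'\|_i^2$ and divide by $\ell(\tau)\ge\tau$. This gives
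\begin{align}\label{eq:master}
\phi^\top D(\tau)\le{}&\sum_i\phi_i\Big(D_i'+\frac{\|y_i'\|_i^2}\tau\Big)\notag\\
&+CS\Big(\frac1{\sqrt\tau}+\tau\Theta+\pmax z+\sum_i(\phi_i+\theta_i)Z_i\Big).
\end{align}

\textbf{Fluctuations of the timers:}
The process $\exp(\nu_i(t)-2t)$ is a supermartingale, so $\Pr(Z_i>x)\le e^{-\sqrt\tau-x}$ for $x\ge0$. Hence $\E e^{kZ_i}\le\exp(2ke^{-\sqrt\tau})$ for $0\le k\le1/2$. The $Z_i$ are independent and $\theta_i\le\pmax/4$. Chernoff's bound with $k=(\phi_i+\theta_i)/(4\pmax)$ yields
\begin{equation}\label{eq:ev3}
\sum_i(\phi_i+\theta_i)Z_i\le2e^{-\sqrt\tau}(1+\Theta)+4\pmax z .
\end{equation}

\textbf{Fluctuations of the data:}
By Lemma~\ref{lem:comp}, the first sum in \eqref{eq:master} is at most
\[
2\sum_i\phi_i\gamma_i+F(s)^2+\frac{S^2}{\beta\tau},\qquad F(s):=\Big(\sum_i\phi_iq_i(s)\Big)^{1/2}.
\]
The $\gamma_i$ are independent and lie in $[0,S^2]$. Chernoff's bound, with $e^x\le1+2x$ on $[0,1]$, gives
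\begin{equation}\label{eq:ev4}
\sum_i\phi_i\gamma_i\le2\bar\gamma+S^2\pmax z .
\end{equation}

Using \eqref{eq:L} for the vectors $(\phi_iv_i)_i$ and $v$, together with $v+\tau Lv=s$, we find
\[
F(s)^2=\sum_i\phi_iv_i^\top s_i+\tau\sum_i\alpha_i\sum_j(\phi_j-\phi_i)\,v_j^\top(v_i-v_j).
\]
The second term is at most $2\tau S^2\Theta$. By independence, $\E\,v_i^\top s_i=R_\tau(i,i)\,\E\|s_i\|^2$. Lemma~\ref{lem:graph} thus gives $\E F^2\le S^2(2/n+12/\sqrt\tau+2\tau\Theta)$.

The function $F$ is a seminorm, and $F(s)^2\le\pmax\,s^\top R_\tau s\le\pmax\|s\|^2$. Every subgradient $\psi$ of $F$ therefore has $\|\psi\|^2\le\pmax$. Changing $s_i$ within the ball of radius $S$ lowers $F$ by at most $2S\|\psi_i\|$. So Lemma~\ref{lem:blm} applies with $\varsigma=4S^2\pmax$, and
\begin{equation}\label{eq:ev5}
F(s)^2\le2\,\E F^2+16S^2\pmax z .
\end{equation}
Inserting \eqref{eq:ev3}--\eqref{eq:ev5} in \eqref{eq:master} proves the lemma.
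\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:node}
Let Assumptions~\ref{ass:data} and \ref{ass:bounded} hold, and fix any $S$-bounded multiplier pair, with mean gap $\bar\gamma$. For every connected graph, node $o$, time $T>0$ and $\rho\in(0,1)$, with probability at least $1-\rho$,
\[
\frac1T\int_0^T\|x_o(t)-x^\star\|^2dt\le C\bar\gamma+CS^2\left[\Big(\frac{\log n}{\beta^2T}\Big)^{1/6}+\Big(\frac1{\sqrt T}+\frac1n\Big)\log\frac2\rho\right].
\]
The constant $C$ is absolute. In particular, it does not depend on the graph or on the dimension.
\end{theorem}

\begin{proof}
Let $\zeta:=(\log n/(\beta^2T))^{1/6}$. If $\zeta>1$, the claim follows from $\|x_o\|\le1$. Otherwise $T\ge16\log n$. Take $\phi$ as in Lemma~\ref{lem:graph} and $\tau:=1/(\beta\zeta^2)\ge4$. Then $\Theta(\phi)\le\beta\zeta^3$, and each of
\[
\frac1{\sqrt\tau},\qquad\frac1{\beta\tau},\qquad\tau\Theta(\phi),\qquad\frac\tau T=\frac{\beta\zeta^4}{\log n}
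\]
is at most $\zeta$. Moreover,
\[
\frac1T\int_0^T\|x_o\|^2dt\le\frac\tau T+\frac2T\int_\tau^{\tau+T}w_o\,dt .
\]
Apply Lemmas~\ref{lem:prop} and \ref{lem:relax} with $z=\log(6/\rho)$, and bound $\pmax$ by Lemma~\ref{lem:graph}.
\end{proof}

\begin{corollary}[All nodes]\label{cor:all}
Let Assumptions~\ref{ass:data} and \ref{ass:bounded} hold, and let $\varepsilon\in(0,1)$. There are $S$, depending only on $\varepsilon$ and the law of the data, and $n_0$, depending also on $\beta$, with the following property. On every connected graph with $n\ge n_0$ nodes, for every
\[
T\ge CS^4\varepsilon^{-4}\log^2n ,
\]
we have
\[
\Pr\Big(\max_i\|\bar x_i(T)-x^\star\|\le\varepsilon\Big)\ge1-\frac1n .
\]
If a bounded exact multiplier pair exists, then $S$ can be chosen independently of $\varepsilon$.
\end{corollary}

\begin{proof}
Choose a bounded pair for which the term in $\bar\gamma$ of Theorem~\ref{thm:node} is at most $\varepsilon^2/4$. This is possible by Lemma~\ref{lem:pairs}, and a bounded exact pair serves for all $\varepsilon$. Apply the theorem at every node with $\rho=n^{-2}$.

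The lower bound on $T$ makes the term in $T^{-1/2}$ at most $\varepsilon^2/4$. The two remaining terms are at most $CS^2(\beta^2\log n)^{-1/6}$ and $CS^2\log n/n$, and each is below $\varepsilon^2/4$ for $n\ge n_0$. Conclude by a union bound and Jensen's inequality.
\end{proof}

Letting $t\to\infty$ in Theorem~\ref{thm:last} shows that $x^{(n)}\to x^\star$ in mean square. Thus, with probability tending to one, all running averages are also within $2\varepsilon$ of the solution of \eqref{eq:problem}.

\subsection{Analysis on infinite networks}

Algorithm~\ref{alg} does not involve $n$, so it can be run on an infinite graph.

\begin{theorem}[Strong law of large numbers]\label{thm:lln}
Let Assumptions~\ref{ass:data} and \ref{ass:bounded} hold. Let $\GG$ be infinite and connected, with degrees at most $\Delta$. Suppose that the ball of radius $r$ around some node has $e^{o(r)}$ nodes. Then the algorithm is well defined and, almost surely, at every node $i$,
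\[
\frac1T\int_0^T\|x_i(t)-x^\star\|^2dt\to0,\qquad\text{and hence}\qquad\bar x_i(T)\to x^\star .
\]
\end{theorem}

\begin{proof}
The growth condition holds around every node. Fix a node $o$. The value $x_o$ depends on the blocks within distance one, and an activation reads the blocks within distance two. The dependencies of $x_o$ on $[0,T]$ can therefore be traced along chains of activations at decreasing times, with steps of length at most two.

The expected number of such chains with $k$ activations is at most $((\Delta^2+1)T)^k/k!$. Hence only finitely many activations are relevant, almost surely, and this defines the process. For $k=\lceil e^2(\Delta^2+1)T\rceil$ the bound is at most $e^{-T}$.

Outside an event of this probability, $x_o$ agrees on $[0,T]$ with its counterpart on the subgraph induced by the ball of radius $2k$, with the same data, timers and $\beta_i$. That subgraph has $n_T\ge T$ nodes, and $\log n_T=o(T)$. Apply Theorem~\ref{thm:node} to it with $\rho=1/T$, for $T=2,4,8,\dots$

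By the Borel--Cantelli lemma, the upper limit of $\frac1T\int_0^T\|x_o\|^2dt$ along this sequence is at most $C\bar\gamma$. Along all real $T$ it is at most twice as large. Lemma~\ref{lem:pairs} lets $\bar\gamma$ tend to zero, and there are countably many nodes.
\end{proof}

\subsection{Sharpness of the bounds}

As for edge averaging \cite{EPP}, the slowest behavior already occurs for a linear iteration on a cycle.

\begin{theorem}\label{thm:lower}
Let $\GG$ be a cycle, $f(x,\xi)=\frac12(x-\xi)^2+I_{[-1,1]}(x)$ and $g=0$, with $\xi$ uniform on $\{-1,1\}$. This instance satisfies Assumptions~\ref{ass:data} and \ref{ass:bounded} and has a $1$-bounded exact pair. For all sufficiently large $n$ and $1\le T\le n$,
\[
\min_i\E|x_i(T)-x^\star|^2\ge\frac1{20\sqrt T},\qquad
\E\max_i|\bar x_i(T)-x^\star|\ge c\min\Big\{1,\Big(\frac{\log^2n}T\Big)^{1/4}\Big\}.
\]
\end{theorem}

\begin{proof}
Here $x^\star=0$, $\eta=1/2$, and $(a,b)=(-\xi,0)$ is exact. The $\mu_i$ stay zero. An activation replaces the numbers $\xi_i+u_i$ by convex combinations of them, so they stay in $[-1,1]$ and equal $x_i$. Consequently
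\[
\E[x(t)\mid\text{data}]=e^{-tL}(\xi_1,\dots,\xi_n)^\top .
\]
The random walk with kernel $e^{-tL}$ has displacement variance $t/2$. Let $k=2\lceil\sqrt T\rceil+1\le5\sqrt T$. By Chebyshev's inequality, for $t\le T$ row $i$ of $e^{-tL}$ gives mass at least $1/2$ to the arc of $k$ nodes centered at $i$. Its squared norm is then at least $1/(4k)$, and Jensen's inequality proves the first claim.

For the second claim, take $N=\lfloor n/k\rfloor\ge\lfloor\sqrt n/5\rfloor$ disjoint arcs of $k$ nodes. Select the arc with the largest data mean, breaking ties uniformly at random. Let $m$ be the expected value of that mean.

By symmetry, given which arc is selected, a datum has expectation $m$ on that arc, $-m/(N-1)$ on the other arcs, and zero elsewhere. The expected running average at the center of the selected arc is therefore at least $m/2-m/(2(N-1))\ge m/4$.

It remains to bound $m$. A mean of $k$ independent signs is at least $\delta$ with probability at least $c\,e^{-Ck\delta^2}$, for $0<\delta\le c$ \cite{MS}. Take $\delta$ to be a small constant times $\min\{1,\sqrt{\log N/k}\}$, so that this probability is at least $c/\sqrt N$. Then $m\ge\delta-2e^{-c\sqrt N}\ge\delta/2$ for large $n$, which proves the claim.
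\end{proof}

For small fixed $\varepsilon$ and $T=c\,\varepsilon^{-4}\log^2n$ with $c$ small, the expected worst error is thus at least $2\varepsilon$. Since errors are at most one, the worst error exceeds $\varepsilon$ with probability at least $\varepsilon$. Hence the order $\varepsilon^{-4}\log^2n$ in Corollary~\ref{cor:all} cannot be lowered.

\begin{remark}
Independence matters. If the same signs are placed with $+1$ on one half of the cycle and $-1$ on the other, the formula for $\E[x(t)\mid\text{data}]$ shows that the algorithm needs time of order $n^2$.
\end{remark}

\section{Motivating optimization scenarios}
\label{sec:examples}

\subsection{Regularized and constrained regression}

Consider the constrained LASSO discussed in \cite{NN}, with a fixed regularization weight $\varrho$ per node:
\[
f_i(x)=\|\Phi_ix-\upsilon_i\|^2+I_X(x),\qquad g_i(x)=\varrho\|x\|_1 .
\]
Let $X$ be a bounded box. Let the pairs $(\Phi_i,\upsilon_i)$ be i.i.d.\ and bounded, with $\Phi_i^\top\Phi_i$ uniformly positive definite. Assumptions~\ref{ass:data} and \ref{ass:bounded} then hold.

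The optimality condition for $P$ provides a deterministic normal vector to $X$ at $x^\star$ and a deterministic subgradient $b$ of the regularizer. Adding the normal vector to the gradient of the local least-squares cost gives $a$, and $(a,b)$ is a bounded exact pair. For fixed $\beta$, the node-averaged squared error is therefore $O(t^{-1/2}+1/n)$. For large $n$, all running averages reach accuracy $\varepsilon$ in time $O(\varepsilon^{-4}\log^2n)$.

\subsection{Optimization with sampled constraints}

Let $f$ be deterministic with bounded domain, and let $g=I_{X(\xi)}$ for a random closed convex set $X(\xi)$. Then $x^\star$ solves the robust program
\[
\min_x f(x)\quad\text{subject to}\quad x\in X(\xi)\ \text{almost surely}.
\]
Assumptions~\ref{ass:data} and \ref{ass:bounded} hold as soon as this program is feasible. Each node knows a single constraint, and yet Corollary~\ref{cor:all} and Theorem~\ref{thm:lln} apply.

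Exact multipliers can fail to exist in very simple cases. Take $f(x)=\frac12(x-1)^2+I_{[-1,1]}(x)$ and $X(\xi)=(-\infty,\xi]$, with $\xi$ uniform on $[0,1]$. Then $x^\star=0$, and almost surely the sampled constraint is inactive there, so no pair is exact. For $0<\delta\le1$, the pair $a=-1$, $b=\delta^{-1}\mathbf 1\{\xi\le\delta\}$ has $\bar\gamma=\delta/2$. Choosing $\delta=\sqrt\kappa$ gives $\omega(\kappa)\le\frac52\sqrt\kappa$ for $\kappa\le1$. For fixed $\beta$, Theorem~\ref{thm:last} then bounds the node-averaged squared error by $O(t^{-1/4}+n^{-1/2})$.

\section{Conclusions}

We have shown that, on i.i.d.\ data, the asynchronous dual proximal gradient method does not need information to cross the network. On large networks it reaches any fixed node-averaged accuracy in a time independent of their size. For bounded data, all running averages reach that accuracy in time $O(\log^2n)$, and this order is attained on cycles. Neither smoothness nor a constraint qualification is required. Two questions are left open: whether the bound for all nodes also holds for the last iterate, and whether the strong law extends to all infinite graphs of bounded degree.

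\end{document}
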